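# The Optimal Tolerance Exponent for a Semialgebraic Reverse Convex Constraint under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D\neq\mathbb R^k$ be a fixed closed convex set with nonempty interior, semialgebraic over $\mathbb Q$, and let $r$ be the dimension of the set of extreme points of its polar. We determine the cost of optimizing under the constraint $T(x)\notin\operatorname{int}D$ when it may be violated by a distance $\varepsilon$. If the values of $T$ are bounded, $O(\varepsilon^{-r/2})$ subproblems with one linear constraint on $T(x)$ suffice. Our main result is that, under the Strong Exponential Time Hypothesis (SETH), no algorithm achieves a smaller exponent, for any such $D$. This holds already for 0–1 knapsack problems, even if the running time may depend polynomially on the size of the instance, the largest profit and the reciprocal of the objective tolerance. For methods which certify optimality by linearly constrained subproblems, the exponent $r/2$ is necessary without any hypothesis. For a product of $k$ linear functions the exponent is $(k-1)/2$.

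**Key words.** Reverse convex program, knapsack problem, outer approximation, fine-grained complexity, matrix rigidity.

## 1. Introduction

Programs with a reverse convex constraint on a few functions of the variables have been studied for more than three decades (see, e.g., Thach, Burkard & Oettli [20], Tuy [21], Matsui [13]). They have the form

$$\min\{f(x):x\in G,\ T(x)\notin\operatorname{int}D\},\tag{P}$$

where $G\subseteq\mathbb R^n$ is compact, $f$ is lower semicontinuous, $T:G\to\mathbb R^k$ is continuous and $D$ is closed and convex. Place the origin in $\operatorname{int}D$. For $k=2$, Thach, Burkard and Oettli reduced (P) to the problems

$$\min\{f(x):x\in G,\ \langle t,T(x)\rangle\ge1\},\tag{$L_t$}$$

with $t$ in the polar set $E$ of $D$. They gave an outer approximation method which stops after finitely many of these problems once the constraint is relaxed by some $\varepsilon>0$.

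Their aim was to turn an efficient algorithm for $(L_t)$ into one for (P). They named two applications. One is a bound on the product of two linear functions. The other is optimization over the 0–1 cube, which we write as

$$\max\{\langle p,x\rangle:x\in\{0,1\}^n,\ T(x)\notin\operatorname{int}D\},\tag{K}$$

with positive integer profits $p_i$ and affine $T$. Here $(L_t)$ is an ordinary knapsack problem, which has a pseudopolynomial algorithm and a fully polynomial approximation scheme [11].

We ask what the passage from $(L_t)$ to (P) costs, and whether an algorithm of another kind could be cheaper. Let $D$ be fixed and semialgebraic over $\mathbb Q$, and put

$$r:=\dim\operatorname{ext}E,\tag{1.1}$$

where $\operatorname{ext}E$ is the set of extreme points of $E$. We prove the following.

(a) If $|T(x)|\le R$ on $G$, with $R\ge1$, then $O(R^r\varepsilon^{-r/2})$ subproblems solve (P) with constraint tolerance $\varepsilon$. Hence (K) can be solved with relative objective tolerance $\eta$ in time $\operatorname{poly}(\text{size},1/\eta)\,\varepsilon^{-r/2}$, where the size includes the magnitude of $T$ (Theorem 2.1).

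(b) Under SETH, no algorithm does this for (K) in time $\operatorname{poly}(\text{size},\max_ip_i,1/\eta)\,\varepsilon^{-\beta}$ with $0\le\beta<r/2$ (Theorem 4.1).

(c) Without any hypothesis, a certificate made of linearly constrained subproblems may need $\varepsilon^{-r/2+o(1)}$ of them, on instances of (K) with real coefficients in $T$ and with $n$ and all profits at most $\varepsilon^{-o(1)}$ (Theorem 4.2).

Thus, under SETH, the dual approach of [20] gives the best possible exponent for every such constraint. Statement (a) is easy, and (b) is the main result.

The number of halfspaces needed to approximate a convex body is a classical subject. The order $\varepsilon^{-(k-1)/2}$ always suffices (Dudley [6], Bronshtein & Ivanov [3]). Adaptive methods in the plane were analyzed by Rote [18] and by Daskalakis, Diakonikolas & Yannakakis [5]. The lower bounds in this literature concern approximating polytopes or oracle calls. They do not restrict an algorithm which can read the instance.

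For explicit instances, approximation schemes are known for low-rank objectives [9, 14]. They are also known for the knapsack problem with a Gaussian chance constraint, which is a case of (K): see Goyal & Ravi [8], and Shabtai, Raz & Shavitt [19] for a scheme polynomial in both tolerances. Pardalos & Vavasis [16] and Matsui [13] proved NP-hardness of rank-two problems over polytopes. We know of no earlier running time lower bound for (K) which matches the exponent in (a).

The obstacle is that (K) offers very little with which to encode a hard problem. A polytope can have many constraints which force copies of a variable to agree. In (K) there is only the profit, and since polynomial dependence on $1/\eta$ is free, it can check only a vanishing fraction of the variables. The known SETH bound for Subset Sum [1], by contrast, checks all variables in one large target number. We use the curvature of $D$ to do the checking. This requires a sparse formula for the square of a long number, which we derive from the non-rigidity of the Fourier matrix, a theorem of Dvir & Liu [7].

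Three further ideas are borrowed. Placing the intended solutions on a parabola goes back to [13, 16]. Making copies of a digit agree through costs on separated scales is used for parametric shortest paths by Carstensen [4] and Mulmuley & Shah [15]. Combining a few global linear forms with small local dependencies is the pattern of Valiant [22].

Section 2 describes the number $r$ and gives the algorithm. Section 3 derives the sparse formula, and Section 4 proves the lower bounds. Section 5 treats products of linear functions and other special cases. Section 6 discusses the scope of the results.

## 2. Reduction to the Extreme Points of the Polar Set

Throughout, $D\ne\mathbb R^k$ is a closed convex set with nonempty interior, described by a Boolean combination of polynomial inequalities with rational coefficients. It is not part of the input, and constants may depend on it. Standard facts on semialgebraic sets are taken from [2]. Logarithms are binary. Put

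$$d(v):=\operatorname{dist}(v,\mathbb R^k\setminus D)-\operatorname{dist}(v,D),\qquad D_\varepsilon:=\{v:d(v)\ge\varepsilon\}\quad(0<\varepsilon\le1).$$

The function $d$ is 1-Lipschitz, $D_\varepsilon$ is convex, and $v\notin\operatorname{int}D$ means $d(v)\le0$.

**DEFINITION 2.1.** (i) A point $x\in G$ is *$\varepsilon$-feasible* if $T(x)\notin D_\varepsilon$.

(ii) For a feasible instance of (K), a point is *$(\eta,\varepsilon)$-optimal* if it is $\varepsilon$-feasible and its profit is at least $(1-\eta)\max(\mathrm K)$.

(iii) The *size* of a rational instance of (K) is its encoding length plus the sum of the absolute values of the coefficients of $T$.

Part (ii) is the notion of [20] with a relative objective error. The last summand in (iii) fixes the scale against which $\varepsilon$ is measured.

After a rational translation, $0\in\operatorname{int}D$. Then $E=\{t:\langle t,v\rangle\le1\ \forall v\in D\}$ is compact, and

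$$v\notin\operatorname{int}D\iff\langle t,v\rangle\ge1\text{ for some }t\in E.\tag{2.1}$$

The set $\operatorname{ext}E$ is semialgebraic, so (1.1) makes sense. We first express $r$ through the curvature of $\partial D$.

**LEMMA 2.1.** *The number $r$ does not depend on the choice of the origin in $\operatorname{int}D$. If $r\ge1$, there are an affine map $\Theta:\mathbb R^r\times\mathbb R\to\mathbb R^k$ and a function $\varphi$, analytic near $0\in\mathbb R^r$, such that:*

(i) *the coefficients of $\Theta$ and the Taylor coefficients of $\varphi$ at $0$ are real algebraic numbers;*

(ii) *$\varphi(b)=Q(b)+O(|b|^3)$ with a positive definite quadratic form $Q$;*

(iii) *for $(b,a)$ near $0$, the number $d(\Theta(b,a))$ has the sign of $a-\varphi(b)$ and absolute value at least $|a-\varphi(b)|$.*

*Proof.* By analytic cell decomposition, $\partial D$ has a dense, relatively open, semialgebraic subset $S$ which is an analytic hypersurface. For $v\in S$ there is exactly one $t(v)\in E$ with $\langle t(v),v\rangle=1$. Hence $Y:=t(S)$ consists of extreme points of $E$.

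The polar of $Y$ contains $D$ and has all of $S$, hence all of $\partial D$, on its boundary. It therefore equals $D$, and $E=\operatorname{conv}(\overline Y\cup\{0\})$. So

$$Y\subseteq\operatorname{ext}E\subseteq\overline Y\cup\{0\},$$

and $r=\dim Y$ is the largest rank of the differential of $v\mapsto t(v)$.

Up to a permutation and sign changes of the coordinates, $D$ is near a point of $S$ the epigraph of a convex analytic function $\psi(z)$, $z\in\mathbb R^{k-1}$. There

$$t=\frac{(\nabla\psi(z),-1)}{\langle\nabla\psi(z),z\rangle-\psi(z)}.$$

The derivatives of numerator and denominator vanish on the kernel of the Hessian $\psi''(z)$. Conversely, $\nabla\psi$ is a smooth function of $t$. Thus the rank in question is that of $\psi''(z)$, which is invariant under translations.

The largest rank is attained on an open set, hence at a rational point $z^0$. All derivatives of $\psi$ at $z^0$ are algebraic, being definable over $\mathbb Q$. The positive semidefinite matrix $\psi''(z^0)$ has a positive definite principal submatrix of order $r$. Identify $\mathbb R^r$ with the corresponding coordinate subspace and set

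$$\Theta(b,a):=\big(z^0+b,\ \psi(z^0)+\langle\nabla\psi(z^0),b\rangle+a/c\big),$$

$$\varphi(b):=c\big(\psi(z^0+b)-\psi(z^0)-\langle\nabla\psi(z^0),b\rangle\big).$$

The point $\Theta(b,a)$ lies at height $(a-\varphi(b))/c$ above the graph of $\psi$. Since $\psi$ is locally Lipschitz, (iii) holds for a small rational $c>0$. $\square$

For the algorithm we use the Yomdin–Gromov parametrization theorem ([10]; see [17] for a proof valid over every real closed field). It states that a bounded semialgebraic set of dimension $r$ is the union of the images of finitely many semialgebraic $C^2$ maps on $(0,1)^r$ whose derivatives of order at most two are bounded. Fix such maps for $\operatorname{ext}E$, defined over the real algebraic numbers, and extend them continuously to $[0,1]^r$. For $r=0$ they are just the finitely many extreme points.

**ALGORITHM 2.1.**

*Initialization.* Let $R\ge1$ be a rational bound for $|T(x)|$ on $G$. Put $\rho:=\varepsilon/(5R^2)$ and $q:=\lceil C\rho^{-1/2}\rceil$, where $C$ is a sufficiently large constant.

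*Step a.* Evaluate the fixed maps on the grid of mesh $1/q$ in $[0,1]^r$, with error at most $\rho/2$. Let $U$ be the resulting set of rational points.

*Step b.* For each $t\in U$ solve $(L_{t/(1-\rho R)})$.

*Step c.* Return the best solution found.

*Comments*

By Taylor's formula, the image of a point of a grid cell is within $O(q^{-2})$ of the convex hull of the images of the corners. Hence every point of $E$ is within $\rho$ of $\operatorname{conv}U$. If $x$ is feasible for (P), then (2.1) gives some $t\in U$ with $\langle t,T(x)\rangle\ge1-\rho R$. So $x$ is feasible for one of the subproblems.

Conversely, let $x$ be feasible for a subproblem. Then $\langle t',T(x)\rangle\ge1-2\rho R$ for some $t'\in E$, so $T(x)/(1-2\rho R)\notin\operatorname{int}D$. This point is within $4\rho R^2<\varepsilon$ of $T(x)$, and $x$ is $\varepsilon$-feasible.

Each evaluation in Step a takes time polynomial in $\log(1/\rho)$, by bisection with a fixed quantifier-free formula. For (K), a subproblem is a knapsack problem with weights of either sign. One packs all items of nonpositive weight and applies the scheme of [11] to the others. We have proved

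**THEOREM 2.1.** (i) *If (P) is feasible, Algorithm 2.1 solves $O(R^r\varepsilon^{-r/2})$ subproblems and returns an $\varepsilon$-feasible point $x$ with $f(x)\le\min(\mathrm P)$.*

(ii) *An $(\eta,\varepsilon)$-optimal solution of a feasible rational instance of (K) can be found in time $\operatorname{poly}(\mathrm{size},1/\eta)\,\varepsilon^{-r/2}$.*

## 3. A Sparse Expansion on a Subspace of Small Codimension

This section is purely algebraic. We call a subspace *algebraic* if it is defined by linear equations with real algebraic coefficients. We use the following result.

**THEOREM 3.1** (Dvir & Liu [7, Theorem 1.10]). *There are $c_1,c_2>0$ such that, for every $\gamma>0$ and all sufficiently large $M$, the Fourier matrix $(e^{2\pi\mathrm i\,jl/M})_{0\le j,l<M}$ is the sum of a complex matrix of rank at most $M/\exp(\gamma^{c_1}(\log M)^{c_2})$ and a matrix with at most $M^\gamma$ nonzero entries in each row and column.*

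For $u\in\mathbb R^M$ write $u(X)=\sum_{j=0}^{M-1}u_jX^j$. The next lemma is a multilinear form of the diagonalization argument in [7, Lemma 2.21].

**LEMMA 3.1.** *Fix an integer $m\ge2$ and $\gamma>0$. For all sufficiently large $M$ there are an algebraic subspace $V_M\subseteq\mathbb R^M$ of codimension at most $M/(\log M)^2$ and a symmetric relation on $\{0,\dots,M-1\}$, relating each index to at most $M^\gamma$ indices, with the following property. For $2\le e\le m$ there is an identity*

$$u^1(X)\cdots u^e(X)=\sum c_{j_1\dots j_e}(X)\,u^1_{j_1}\cdots u^e_{j_e}\qquad(u^1,\dots,u^e\in V_M).\tag{3.1}$$

*The sum runs over tuples of pairwise related indices, and the $c_{j_1\dots j_e}$ are polynomials with real algebraic coefficients.*

*Proof.* Apply Theorem 3.1 with $\gamma/3$ to the Fourier matrix $F$ of order $mM$. We obtain $F=F_0+F_1$, where $\operatorname{rank}F_0\le M/(2(\log M)^2)$ and $F_1$ has at most $(mM)^{\gamma/3}$ nonzero entries in each row and column. Once the support of $F_1$ is fixed, the rank bound is a system of polynomial equations with algebraic coefficients. By the Nullstellensatz we may take the entries of $F_1$ algebraic.

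Pad vectors of $\mathbb R^M$ with zeros and let $V_M:=\{u\in\mathbb R^M:F_0u=0\}$. Its codimension is at most $2\operatorname{rank}F_0$. Relate two indices if both lie in the support of one row of $F_1$. Each index is related to at most $(mM)^{2\gamma/3}\le M^\gamma$ indices.

For $u\in V_M$, the values of $u(X)$ at the roots of unity of order $mM$ are the entries of $F_1u$. The product in (3.1) has degree less than $mM$. With the Lagrange polynomials $\ell_i$ of these roots it therefore equals

$$\sum_i\ell_i(X)\,(F_1u^1)_i\cdots(F_1u^e)_i.$$

Expand this sum and take the real parts of the coefficients. $\square$

We now consider strings $u=(u_0,\dots,u_{J-1})$ of *digits* $u_j\in\mathbb R^r$, and call $j$ the *position* of $u_j$. For a subspace $V\subseteq\mathbb R^J$, we write $u\in V^r$ if each of the $r$ coordinate strings of $u$ lies in $V$.

**DEFINITION 3.1.** (i) A *term* is an expression $cX^\omega y_1\cdots y_e$, where $c$ is real algebraic, $\omega\ge0$ is an integer and each factor $y_l$ is a coordinate of a digit. A factor at position $j$ is *heavy* if $\omega\le2j$, and *light* otherwise.

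(ii) Let a set $\Gamma(j)$ of positions be given for each position $j$. A set of positions is *closed* if it contains $\Gamma(j)$ whenever it contains $j$.

(iii) A term is *admissible* if it has no heavy factor, or if it has exactly one, at position $j$ say, and all its other factors have positions in $\Gamma(j)$.

In Section 4, disagreement between copies of the digit $u_j$ will be penalized on the scale $X^{2j}$, with $X$ small. An error in a light factor cannot offset this penalty. A heavy factor has to be handled exactly.

**LEMMA 3.2.** *Let $m\ge4$ be a power of two. For every sufficiently large power of two $J$, with $h:=J/m$, there are an algebraic subspace $V\subseteq\mathbb R^J$ of codimension at most $2h$ and sets $\Gamma(j)$ with the following properties.*

(i) *Every position lies in a closed set with at most $\sqrt J$ elements.*

(ii) *Let $Q$ be a quadratic form on $\mathbb R^r$, and let $W(X,b)$ be a polynomial whose monomials have degree between $3$ and $m$ in $b$, both with real algebraic coefficients. There is a finite list $\mathcal T$ of admissible terms, each with between $2$ and $m$ factors, such that*

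$$Q(b)+X^hW(X,b)=\sum_jX^{2j}Q(u_j)+\sum_{\pi\in\mathcal T}\pi(X,u)\tag{3.2}$$

*for all $X$, all $u\in V^r$ and $b=\sum_jX^ju_j$.*

*Proof.* Put $\gamma:=1/(16m)$, and let $M_0=2^{a_0}$ be the least power of two which is at least $J^\gamma$. A *block* of length $2^a$ is a set of positions on which $\lfloor j/2^a\rfloor$ takes one given value. Let $V$ consist of the scalar strings $u$ such that the restriction of $u$ to every block of length $M$, $M_0\le M\le J$, lies in $V_M$, and

$$\sum_{j'\equiv j\ (\mathrm{mod}\ h)}u_{j'}=0\qquad(j=0,\dots,h-1).\tag{3.3}$$

The codimension is at most $h+J\sum_{a\ge a_0}a^{-2}$, which is at most $2h$ for large $J$.

*Step 1: making the quadratic part sparse.* The difference $Q(b)-\sum_jX^{2j}Q(u_j)$ is a linear combination of sums

$$\sum_{i<j}X^{i+j}u_iu'_j\tag{3.4}$$

with scalar strings $u,u'\in V$. For $i<j$ put $\Delta_a:=\lfloor j/2^a\rfloor-\lfloor i/2^a\rfloor$, so that $|\Delta_a-2\Delta_{a+1}|\le1$.

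If $\Delta_{a_0}\le4$, then $j-i<5M_0$, and we keep the summand as it is. Otherwise give the pair $(i,j)$ the largest level $a$ with $\Delta_a\ge5$. Then $a\ge a_0$ and $\Delta_a\le9$. All pairs from the same two blocks of length $2^a$ receive the same level. So the remaining pairs are partitioned into products of two blocks, and each block is the second member of at most five products.

Consider such a product, with blocks of length $M$ starting at $i_0$ and $j_0$. Its part of (3.4) is $X^{i_0+j_0}$ times a product of two polynomials from $V_M$. Lemma 3.1 turns it into terms $cX^\omega u_iu'_j$ in which $i-i_0$ and $j-j_0$ are related. Here $\omega\ge i_0+j_0>i+j-2M$ and $j-i>4M$. Hence

$$i<j,\qquad\omega>2i+\tfrac12(j-i).\tag{3.5}$$

The summands which we kept satisfy (3.5) as well. In all these terms, the positions $i$ which can accompany a given $j$ form a set $\Gamma_0(j)$ with at most $5M_0+5J^\gamma\log J$ elements.

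*Step 2: moving heavy factors away from their partners.* In each term of Step 1 use (3.3) to substitute

$$u'_j=-\sum_{j'\equiv j\ (\mathrm{mod}\ h),\ j'\ne j}u'_{j'}.$$

In a resulting term $-cX^\omega u_iu'_{j'}$ the factor $u_i$ is light, by (3.5). Suppose that $u'_{j'}$ is heavy. Then (3.5) gives $j'-i>(j-i)/4>0$. If $j'>j$, then $j'-i>j'-j\ge h$. If $j'<j$, then $j-i>j-j'\ge h$. In both cases $j'-i>h/4$.

Accordingly we put into $\Gamma(j')$ every $i\le j'-h/4$ which belongs to $\Gamma_0(j)$ for some $j\equiv j'\pmod h$. This makes all quadratic terms admissible.

*Step 3: the part of higher degree.* Let $M_1$ be the power of two with $h/(4m)<M_1\le h/(2m)$. For large $J$ we have $M_1\ge M_0$. Split each coordinate of $b$ into blocks of length $M_1$, multiply out $X^hW(X,b)$, and apply Lemma 3.1 to each product of blocks. A resulting term with factors at positions $j_1,\dots,j_e$ satisfies

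$$\omega\ge h+\sum_l(j_l-M_1)\ge\frac h2+\sum_lj_l.$$

If a factor at position $j$ is heavy and another factor has position $i$, it follows that $i\le j-h/2$. In particular, at most one factor is heavy.

We add to $\Gamma(j)$ every $i\le j-h/2$ whose residue modulo $M_1$ is related to that of $j$. These are at most $4m^2J^\gamma$ positions. Now (ii) holds.

*Step 4: closed sets.* For large $J$ we have $|\Gamma(j)|\le J^{2\gamma}$. Passing from $j$ to an element of $\Gamma(j)$ lowers the position by at least $h/4$, so it can be done fewer than $4m$ times in succession. The smallest closed set containing $j$ therefore has at most

$$\sum_{l=0}^{4m-1}J^{2\gamma l}\le J^{8\gamma m}=\sqrt J$$

elements. $\square$

## 4. Lower Bounds

The Strong Exponential Time Hypothesis, which goes back to Impagliazzo & Paturi [12], is the following statement. For every $\delta>0$ there is a $w$ such that satisfiability of CNF formulas with $N$ variables and at most $w$ literals per clause cannot be decided in time $O(2^{(1-\delta)N})$.

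We transform such a formula into an instance of (K). An assignment is written as a string of digits, and each item holds a short piece of the string. The profits force the average of the chosen pieces into $V^r$. The reverse convex constraint then forces the pieces to agree.

*Parameters*

Let $r\ge1$, and take $\Theta,\varphi,Q$ from Lemma 2.1. Fix a power of two $m\ge4$ and a clause width $w\ge m$. Fix $J\ge(wm)^2$, $h$, $V$ and $\Gamma$ as in Lemma 3.2. Let $\varphi_e$ be the homogeneous part of degree $e$ of $\varphi$. With $\tau:=X^{6rh}$ put

$$\Psi(b):=Q(b)+\sum_{e=3}^m\tau^{e-2}\varphi_e(b).$$

This polynomial in $X$ and $b$ has the form of the left side of (3.2). Fix its list $\mathcal T$ of terms.

All these data are finite and depend only on $D$, $m$ and $w$. They are built into the reduction, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on them. Only $N$ tends to infinity.

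*Digits*

Let $\mathbb K$ be a real number field over which $V$ is defined, with integral basis $\theta_1,\dots,\theta_\nu$. Choose a set $I$ of $\dim V\ge J-2h$ positions such that the projection $V\to\mathbb R^I$ is bijective. Let $H$ be the least power of two for which $B:=H^\nu$ satisfies $B^{r|I|}\ge2^N$. Then

$$B^{r(J-2h)}=O(2^N).\tag{4.1}$$

With integers $z_l$, define

$$A_0:=\Big\{\frac1H\sum_lz_l\theta_l:0\le z_l<H\Big\},\qquad A:=\Big\{\frac1{cH}\sum_lz_l\theta_l:|z_l|\le c^2H\Big\}.$$

The inverse of the projection $V\to\mathbb R^I$ has coefficients in $\mathbb K$. So we can fix the positive integer $c$, independently of $H$, such that every $u\in V$ with entries from $A_0$ on $I$ has all its entries in $A$.

The set $A$ has $O(B)$ elements, each of absolute value $O(1)$. Moreover

$$|y-y'|=\Omega(1/B)\qquad\text{for distinct }y,y'\in A.\tag{4.2}$$

Indeed, $cH(y-y')$ is a nonzero algebraic integer whose conjugates are $O(H)$. Its norm has absolute value at least $1$, so its own absolute value is $\Omega(H^{1-\nu})$.

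An element of $A_0$ stores $\log B$ bits, namely the binary digits of the $z_l$. We store the $N$ variables in the digits $u_j\in A_0^r$, $j\in I$. Finally we set $X:=\xi/B$, where $\xi\in(0,1)$ is a small rational constant chosen below.

*Items*

There is one *group* of items for each nonempty set $Z$ of at most $w$ positions. Their number $s$ is a constant. Let $\bar Z$ be the smallest closed set containing $Z$, so that $|\bar Z|\le w\sqrt J\le h$.

An *item* of group $Z$ is a family $y=(y_j)_{j\in\bar Z}$ such that

* $y_j\in A^r$ for all $j\in\bar Z$, and $y_j\in A_0^r$ for $j\in\bar Z\cap I$;
* $y$ satisfies every clause whose variables are all stored in $\bar Z$.

The number of items is

$$n=O(B^{rh}).\tag{4.3}$$

A *selection* consists of one item $y^Z$ from each group. Let $\mu_j\ge1$ be the number of groups with $j\in\bar Z$. The *mean* of the selection is the string

$$u_j:=\frac1{\mu_j}\sum_{Z:\,j\in\bar Z}y^Z_j.$$

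The selection is *balanced* if $u\in V^r$, and *consistent* if $y_j^Z=u_j$ whenever $j\in\bar Z$.

A satisfying assignment extends to a string in $V^r$, whose restrictions form a balanced, consistent selection. Conversely, each clause is stored in at most $w$ positions, so a consistent selection yields a satisfying assignment.

*Profits*

We choose positive integers $p_i\le P$ such that

$$P=O(B^{2rh}),\qquad\langle p,x\rangle=P\iff x\text{ is a balanced selection}.\tag{4.4}$$

The condition $u\in V^r$ consists of at most $2rh$ linear equations over $\mathbb K$, to which the items contribute additively. Express the contributions in the basis $\theta_l$, and multiply them by $H$ and a constant common denominator. Item $i$ then has a label $\lambda_i\in\mathbb Z^\kappa$, $\kappa\le2rh\nu$, with entries of absolute value at most an integer $\Lambda=O(H)$. A selection is balanced exactly when its labels sum to zero.

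Use a mixed radix system with $s$ places of radix $s+1$ and $\kappa$ places of radix $2s\Lambda+1$. Let $\Pi$ be the product of the radices. The number $q_i$ has, in the first $s$ places, the indicator of the group of item $i$, and in the others the entries of $\lambda_i$ increased by $\Lambda$. The number $q^*$ has $1$ in each of the first $s$ places and $s\Lambda$ in the others. Put

$$p_i:=\Pi+q_i,\qquad P:=s\Pi+q^*.$$

Adding at most $s$ of the $q_i$ causes no carry and gives less than $\Pi$. So a set of profit $P$ has exactly $s$ items. Comparing places gives (4.4).

*Weights*

Let $\mathcal T_j$ consist of the terms with a heavy factor at position $j$. Let $\mathcal T^Z$ consist of the terms without heavy factor whose set of positions is $Z$. The item $i=(Z,y)$ receives

$$b_i:=\sum_{j\in\bar Z}\frac{X^jy_j}{\mu_j},\qquad a_i:=\sum_{j\in\bar Z}\frac1{\mu_j}\Big(X^{2j}Q(y_j)+\sum_{\pi\in\mathcal T_j}\pi(X,y)\Big)+\sum_{\pi\in\mathcal T^Z}\pi(X,y).$$

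These expressions are defined because $\bar Z$ is closed and the terms are admissible. They are $O(1)$. Write $b(x)=\sum_ib_ix_i$ and $a(x)=\sum_ia_ix_i$.

**LEMMA 4.1.** *If $\xi$ is sufficiently small, every balanced selection $x$ has the following properties.*

(i) *If $x$ is consistent, then $a(x)=\Psi(b(x))$.*

(ii) *If $x$ is not consistent, then $a(x)\ge\Psi(b(x))+\Omega(B^{-2J})$.*

*Proof.* Let $u\in V^r$ be the mean. Then $b(x)=\sum_jX^ju_j$, so $\Psi(b(x))$ is the right side of (3.2). We compare this with $a(x)$, summand by summand. Put $\delta_j:=\max_{Z:\,j\in\bar Z}|y_j^Z-u_j|$. The positive constants $c',C',C''$ below do not depend on $\xi$ or $B$.

For the diagonal summands, the variance identity gives

$$\frac1{\mu_j}\sum_{Z:\,j\in\bar Z}Q(y_j^Z)-Q(u_j)=\frac1{\mu_j}\sum_{Z:\,j\in\bar Z}Q(y_j^Z-u_j)\ge c'\delta_j^2.$$

In each occurrence of a term in $a(x)$, replace the light factors, one at a time, by the corresponding coordinates of $u$. All factors are bounded, and a light factor at position $i$ has $\omega\ge2i+1$. Such a replacement therefore changes the value by $O(X^{2i+1}\delta_i)$.

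A term without heavy factor occurs once, and has now become $\pi(X,u)$. A term in $\mathcal T_j$ occurs with weight $1/\mu_j$ in every group with $j\in\bar Z$. It is now the same linear function of $y_j^Z$ in all these groups, so its occurrences also add up to $\pi(X,u)$.

If all $\delta_j$ vanish, this proves (i). In general we obtain

$$a(x)-\Psi(b(x))\ge\sum_jX^{2j}\big(c'\delta_j^2-C'X\delta_j\big).$$

If $\delta_j\neq0$, two copies of digit $j$ differ, and $\delta_j=\Omega(1/B)$ by (4.2). Hence $X\delta_j\le C''\xi\delta_j^2$ for every $j$. For small $\xi$ the right side is at least $\frac{c'}2\sum_jX^{2j}\delta_j^2$. If some $\delta_j$ is nonzero, this is $\Omega(X^{2J-2}B^{-2})=\Omega(B^{-2J})$. $\square$

*The constraint*

Put $\sigma:=B^{-4rh}$ and $\varepsilon:=\tau^2B^{-2J-1}$. We define two affine maps, one for each sign:

$$T^\pm(x):=\Theta\Big(\tau b(x),\ \tau^2a(x)+\sigma(\langle p,x\rangle-P)\pm2\varepsilon\Big).\tag{4.5}$$

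By (4.3) and (4.4) we have $\sigma nP\to0$ and $\tau n=o(\sigma)$. Thus both arguments of $\Theta$ tend to zero uniformly on the cube, and Lemma 2.1(iii) applies for large $N$. The quantity $a-\varphi(b)$ in that lemma becomes $g(x)\pm2\varepsilon$, where

$$g(x):=\tau^2a(x)+\sigma(\langle p,x\rangle-P)-\varphi(\tau b(x)).$$

For a selection, $b(x)=O(1)$, so $\varphi(\tau b(x))=\tau^2\Psi(b(x))+O(\tau^{m+1})$. The remainder is $o(\varepsilon)$ because $6rh(m-1)>2J+1$. Using Lemma 4.1 we find, for large $N$,

$$\begin{aligned}
|g(x)|&\le\varepsilon&&\text{if }\langle p,x\rangle=P\text{ and }x\text{ is consistent},\\
g(x)&\ge4\varepsilon&&\text{if }\langle p,x\rangle=P\text{ and }x\text{ is not consistent},\\
g(x)&\ge4\varepsilon&&\text{if }\langle p,x\rangle\ge P+1.
\end{aligned}\tag{4.6}$$

In the second case $g(x)$ is in fact $\Omega(B\varepsilon)$, and in the third it is at least $\sigma/2$.

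**THEOREM 4.1.** *Assume SETH, and let $0\le\beta<r/2$. Then no algorithm finds an $(\eta,\varepsilon)$-optimal solution of every feasible rational instance of (K) in time*

$$\operatorname{poly}(\mathrm{size},\max_ip_i,1/\eta)\cdot\varepsilon^{-\beta}.$$

*Proof.* Given a formula, build the instance above. Obtain $T$ from $T^-$ by rounding the coefficients to rationals, so finely that $|T(x)-T^-(x)|\le\varepsilon$ on the cube. This takes $O(N)$ bits per coefficient. The instance has size $O(nN)$ and is constructed in time $B^{rh}\operatorname{poly}(N)$. It is feasible, since $g(0)=-\sigma P<0$.

If the formula is satisfiable, there is a balanced, consistent selection $x$. By (4.6) and Lemma 2.1, $d(T^-(x))\le-\varepsilon$. So $d(T(x))\le0$, and $\max(\mathrm K)\ge P$.

If the formula is unsatisfiable, every $x$ with $\langle p,x\rangle\ge P$ has $d(T^-(x))\ge2\varepsilon$, hence $T(x)\in D_\varepsilon$. So every $\varepsilon$-feasible point has profit at most $P-1$.

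With $\eta:=1/(2P)$, an $(\eta,\varepsilon)$-optimal solution therefore decides satisfiability.

It remains to bound the time. By (4.1) and $J=mh$ we have $B^{rh}=O(2^{N/(m-2)})$. Moreover $1/\varepsilon=O(B^{2J+13rh})$. Hence

$$n,\ P,\ 1/\eta=O\big(2^{2N/(m-2)}\big),\qquad1/\varepsilon=O\big(2^{(2m/r+13)N/(m-2)}\big).$$

An algorithm as in the theorem would decide satisfiability in time $2^{\alpha N}\operatorname{poly}(N)$, where

$$\alpha=\frac{C+\beta(2m/r+13)}{m-2}$$

and $C$ depends only on the degree of the polynomial in its running time. As $m\to\infty$, $\alpha$ tends to $2\beta/r<1$. Fix $m$ with $\alpha<1$. The clause width $w\ge m$ was arbitrary and $\alpha$ does not depend on it. This contradicts SETH. $\square$

The same construction gives an unconditional bound on the number of subproblems.

**THEOREM 4.2.** *Let $r\ge1$ and $\delta>0$. For arbitrarily small $\varepsilon$ there are an instance of (K), with real coefficients in $T$ and $|T(x)|=O(1)$ on the cube, and an integer $P$, with the following properties.*

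(i) *The numbers $n$, $P$ and all $p_i$ are at most $\varepsilon^{-\delta}$.*

(ii) *Every $\varepsilon$-feasible point has profit less than $P$.*

(iii) *Suppose that a family of closed halfspaces covers $\mathbb R^k\setminus\operatorname{int}D$, and that none of them contains a point $T(x)$ with $x\in\{0,1\}^n$ and $\langle p,x\rangle\ge P$. Then the family has at least $\varepsilon^{-r/2+\delta}$ members.*

*Proof.* Use a formula without clauses and the map $T=T^+$. Then (ii) follows from (4.6). Since $1/\varepsilon=\Omega(B^{2J})$, we have $n,P=O(\varepsilon^{-r/m})$, which gives (i) for large $m$.

Let $\mathcal U$ be the set of the $B^{r|I|}$ strings in $V^r$ with digits from $A_0^r$ on $I$. A string $u\in\mathcal U$ gives a consistent selection $x_u$ of profit $P$. Put $b_u:=\sum_jX^ju_j$ and

$$v_u:=\Theta(\tau b_u,\varphi(\tau b_u))\in\partial D.$$

With $\mathbf e:=\Theta(0,1)-\Theta(0,0)$, (4.6) gives $T(x_u)=v_u+\vartheta_u\mathbf e$, where $\varepsilon\le\vartheta_u\le3\varepsilon$.

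Two distinct strings have $|b_u-b_{u'}|=\Omega(B^{-J})$. Indeed, by (4.2) their first differing digit dominates the later ones, provided $\xi$ was chosen small enough.

Divide $\mathcal U$ into $2^{r|I|\nu}=O(1)$ classes according to the parities of the integers $z_l$ in the digits on $I$. Let $u\ne u'$ lie in one class. Then $u'':=(u+u')/2\in\mathcal U$. Since $\varphi$ is strongly convex near $0$,

$$\tfrac12(v_u+v_{u'})=v_{u''}+\vartheta\mathbf e,\qquad\vartheta=\Omega(\tau^2B^{-2J})=\Omega(B\varepsilon).$$

So $\vartheta>\vartheta_{u''}$ for large $B$.

Suppose that a halfspace $\{v:\langle t,v\rangle\ge t_0\}$ contains $v_u$ and $v_{u'}$. If $\langle t,\mathbf e\rangle\ge0$, it contains $T(x_u)$. If $\langle t,\mathbf e\rangle<0$, it contains $T(x_{u''})$, because it contains the midpoint above. Both are excluded for members of the family.

Each member therefore contains only $O(1)$ of the points $v_u$, and there are $\Omega(B^{r(J-2h)})$ members. As $1/\varepsilon=O(B^{2J+13rh})$, this is $\Omega(\varepsilon^{-r(m-2)/(2m+13r)})$. For large $m$ we obtain (iii). $\square$

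**REMARK 4.1.** The method of [20] keeps a polytope containing $E$. Its vertices define halfspaces which cover $\mathbb R^k\setminus\operatorname{int}D$, and it stops when the best solution of their subproblems is $\varepsilon$-feasible. If the subproblems are solved exactly, (ii) shows that the final halfspaces satisfy the assumption of (iii). The bound thus applies to that method with every choice of cutting planes.

## 5. Products of Linear Functions and Other Special Cases

In applications $T$ is often linear with positive coefficients, and the violation is measured by the constraint function. We consider

$$\chi(v)=v_1\cdots v_k\quad(k\ge2)\qquad\text{and}\qquad\chi(v)=\tfrac12(v_1+\sqrt{v_2})\quad(k=2).\tag{5.1}$$

For the first function and $k=2$, the condition $\chi(T(x))\le1$ is the product constraint of [20]. For the second it is a chance constraint for independent normal weights, whose means and variances are the two rows of $T$.

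In both cases $D=\{v\in\mathbb R^k_+:\chi(v)\ge1\}$. Near $v^0=(1,\dots,1)$ its boundary is the graph of $1/(z_1\cdots z_{k-1})$ or of $(2-z)^2$. The Hessian is positive definite there, so $r=k-1$, and in Lemma 2.1 we may take $\Theta(0,0)=v^0$.

**COROLLARY 5.1.** *Assume SETH. Let $\chi$ be as in (5.1) and $0\le\beta<(k-1)/2$. Consider*

$$\max\{\langle p,x\rangle:x\in\{0,1\}^n,\ \chi(Tx)\le1\}$$

*for positive rational matrices $T$. No algorithm finds a 0–1 point with $\chi(Tx)\le1+\varepsilon$ and at least $1-\eta$ times the optimal profit in time $\operatorname{poly}(\mathrm{size},\max_ip_i,1/\eta)\,\varepsilon^{-\beta}$.*

*Proof.* Let $\Theta_0$ be the linear part of $\Theta$. Replace $T^-$ by the linear map

$$x\mapsto\frac{\langle p,x\rangle}P\,\Theta(0,-2\varepsilon)+\Theta_0\big(\tau b(x),\tau^2a(x)\big).$$

It agrees with $T^-$ where $\langle p,x\rangle=P$. Since $p_i/P>1/(s+1)$, its $i$th column is $(p_i/P)(v^0+O(\tau))$. This is positive and stays so after rounding. If $\langle p,x\rangle\ge P+1$, all coordinates of the image are at least $1+1/(2P)$, so $d\ge2\varepsilon$ there. Thus the proof of Theorem 4.1 applies.

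It remains to compare the two tolerances. If $v\in D_\varepsilon$, the closed ball of radius $\varepsilon$ about $v$ lies in $D$. For the second function, lowering $v_1$ by $\varepsilon$ shows that $\chi(v)\ge1+\varepsilon/2$. For the first, lower each coordinate by $\varepsilon/\sqrt k$. Superadditivity of the geometric mean then gives $\chi(v)\ge(1+\varepsilon/\sqrt k)^k\ge1+\varepsilon$. An algorithm run with tolerance $\varepsilon/3$ therefore returns an $\varepsilon$-feasible point. $\square$

The lower bound also passes to convex domains on which linear optimization is a shortest path computation.

**COROLLARY 5.2.** *Assume SETH, let $D$ be as in Section 2, and let $0\le\beta<r/2$. Let $G$ be the polytope of unit flows between two nodes of a given acyclic network, and let $T$ be rational and affine. No algorithm distinguishes $T(G)\not\subseteq\operatorname{int}D$ from $T(G)\subseteq D_\varepsilon$ in time $\operatorname{poly}(\mathrm{size})\,\varepsilon^{-\beta}$, with size measured as in Definition 2.1.*

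*Proof.* Take the instance of Theorem 4.1 and its dynamic programming network, with nodes $(i,q)$ for $0\le i\le n$ and $0\le q\le P$. The paths from $(0,0)$ to $(n,P)$ correspond to the points $x$ of profit $P$, and $x$ is a linear function of the path. If the formula is satisfiable, some path is mapped outside $\operatorname{int}D$. Otherwise all paths are mapped into the convex set $D_\varepsilon$, and so is $G$. The network has $O(nP)$ arcs, so the estimate of the running time is as before. $\square$

**EXAMPLE 5.1.** The exponent can be much smaller than the general bound $(k-1)/2$.

| Constraint | $k$ | Exponent $r/2$ |
|---|---|---|
| $T(x)$ outside the interior of a fixed polyhedron | any | $0$ |
| product of two positive linear functions at most $1$ | $2$ | $1/2$ |
| Euclidean norm of $T(x)$ at least $1$ | any | $(k-1)/2$ |
| symmetric $q\times q$ matrix $T(x)$ not positive definite | $q(q+1)/2$ | $(q-1)/2$ |
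| $q\times q$ matrix $T(x)$ of spectral norm at least $1$ | $q^2$ | $q-1$ |

In the fourth row, with the origin at the identity matrix, the extreme points of $E$ are $0$ and the matrices $-zz^{\mathsf T}$ with $|z|=1$. In the last row they are the matrices $yz^{\mathsf T}$ with $|y|=|z|=1$.

## 6. Discussion

Algorithm 2.1 uses the instance only through $(L_t)$ and the bound $R$. One might expect an algorithm which sees all items of a knapsack problem with small profits to share work between the subproblems. Under SETH such sharing cannot save any fixed power of $1/\varepsilon$. Smaller savings, such as logarithmic factors, are not excluded. The reduction is deterministic, so the randomized form of SETH gives the same bound for randomized algorithms.

The results are asymptotic. The number $J$ and the field $\mathbb K$ come from Theorem 3.1 and may be enormous, so the instances of Section 4 say nothing about problems of practical size. An elementary proof of Lemma 3.2, or one valid over $\mathbb Q$, would be of interest.

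Semialgebraicity enters the lower bounds only through Lemma 2.1. What the construction needs is one curved boundary point at which Taylor polynomials of arbitrarily high order are available. If the boundary has only finitely many derivatives, the remainder in (4.6) is no longer negligible. We leave open whether the cost of (K) is then still governed by the number of halfspaces needed to approximate $D$.
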